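# A short hardness proof for the lecture-hall quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raviv (2026) states that the lecture-hall assignment problem is NP-complete in its decision form and inherits every polynomial-time approximation lower bound of the quadratic assignment problem (QAP). The statement covers even a single day with two consecutive time blocks, equal hall capacities, and full compatibility. We prove all of it by one reduction from CLIQUE. The reduction uses symmetric 0/1 distances, which need not be metric, and it produces an instance of optimal cost zero exactly when the graph has a clique of the required size. The proof needs no penalty weights, no normalization of distances, and no hardness result for QAP. It shows that, unless P = NP, no polynomial-time algorithm has a finite approximation ratio. A separate short argument from bin packing extends the original statement to metric distances.

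**Keywords:** lecture-hall assignment, quadratic assignment problem, NP-completeness, inapproximability, clique

## 1. Introduction and background

A student with back-to-back lectures has to walk from one hall to the next. Once the timetable is known, the halls can be chosen to keep the total amount of walking small. Raviv (2026) formulates this as the *lecture-hall assignment problem*. His main theoretical result, Proposition 1 of that paper, says that the problem is NP-hard and at least as hard to approximate as QAP, even with only two time blocks. This note gives a simpler proof, which is related to three lines of earlier work.

The first concerns QAP. Sahni and Gonzalez (1976) showed that QAP has no polynomial-time constant-factor approximation unless P = NP. Their method is to make the yes- and no-instances of an NP-complete problem differ widely in optimal cost, and we use the same method. Queyranne (1986) extended their result to distances that satisfy the triangle inequality.

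The second concerns problems with two independent assignments, as arise from two time blocks. Raviv (2026) copies a QAP instance into both blocks. He shifts its distances and adds a large weight that forces the two assignments to agree, with one value of the weight for NP-hardness and another for approximation. Ćustić et al. (2017) earlier used such a forcing penalty for the more general bilinear assignment problem, and they also gave a direct gap reduction from DISJOINT MATCHINGS. Read as lecture-hall instances, the instances of the latter reduction charge a student for staying in the same hall and rely on linear assignment costs. They therefore do not give the result for walking cost alone.

The third supplies our gadgets. Representing a clique by its vertices and edges on the two sides of a bipartite graph is a standard device; a variant appears in the hardness proof for balanced bicliques in Johnson (1987). Packing groups of objects into widely separated clusters is also standard. Our metric extension adapts that idea, which goes back at least to Queyranne (1986), in the form used by Hosseini et al. (2023, Theorem 3.3) for house allocation.

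*Research gap and contribution.* The only earlier proof of Raviv's proposition that we know is the original one, and most of its work goes into making the two blocks agree. We give the blocks different roles, so that no agreement is needed: the first block selects vertices and the second selects edges. It then becomes NP-complete to decide whether walking can be avoided altogether, and every assertion of the proposition follows from this fact. The only result we import for this purpose is the NP-completeness of CLIQUE. Section 2 contains the whole proof. Section 3 is a supplement on metric distances.

## 2. Problem statement and complexity

We use the model of Raviv (2026). All numerical data are nonnegative integers written in binary; rational data can be scaled to this form.

**Halls ($H$)** Hall $h$ has a capacity $u_h$ and a feature set $F_h$. The distance from $h$ to $h'$ is $d_{h,h'}$. The model does not require the triangle inequality, and it allows distinct halls to be at distance zero.

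**Lectures ($L$)** Lecture $l$ has a time interval, $s_l$ students, and a set $F_l^{\rm req}$ of required features. No student attends two overlapping lectures.

**Successor pairs ($A$)** For $(l,l')\in A$, lecture $l'$ directly follows $l$, and $c_{l,l'}$ students attend both.

Hall $h$ is *compatible* with $l$ if $u_h\ge s_l$ and $F_l^{\rm req}\subseteq F_h$, and placing $l$ in $h$ incurs a penalty $p_{lh}$. An assignment $a:L\to H$ is *feasible* if it uses only compatible halls and gives different halls to overlapping lectures. The objective is to minimize

$$
\sum_{(l,l')\in A} c_{l,l'}\,d_{a(l),a(l')}+\sum_{l\in L}p_{l,a(l)} .
$$

The decision version asks whether some feasible assignment has walking cost, the first sum, at most a given bound $B$.

We call an instance *restricted* if it consists of one day with two consecutive time blocks, all capacities are equal, and every hall is compatible with every lecture. An assignment for a restricted instance is feasible exactly when it is injective on each block.

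In QAP, two nonnegative integer $n\times n$ matrices $f$ and $g$ are given, and $\sum_{i,j}f_{ij}\,g_{\pi(i),\pi(j)}$ is minimized over permutations $\pi$. For either problem, a *$\rho$-approximation algorithm* returns, on every feasible instance, a feasible solution that costs at most $\rho$ times the optimum.

Finally, CLIQUE asks whether a simple graph $G=(V,E)$ has $k$ pairwise adjacent vertices. It is NP-complete (Karp, 1972).

**Proposition 1.** *The following statements hold for the lecture-hall assignment problem, and also for its restricted instances alone.*

*(i) The decision version is NP-complete, and the optimization version is NP-hard.*

*(ii) For every $\rho\ge1$, if the problem has a polynomial-time $\rho$-approximation algorithm, then so does QAP. Hence every lower bound on the polynomial-time approximability of QAP also applies to the lecture-hall assignment problem.*

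*Proof.* Let $(G,k)$ be an instance of CLIQUE. We may assume that $k\ge5$ and $|E|\ge\binom k2$, since otherwise the answer can be found in polynomial time.

The halls are the vertices and the edges of $G$, so $H=V\cup E$. Two halls are at distance $0$ if they are equal, or if one is an edge and the other is one of its endpoints. All other distances are $1$.

The first block has lectures $w_1,\dots,w_k$. The second block has one lecture $v_{ij}=v_{ji}$ for each pair of distinct indices $i,j\in\{1,\dots,k\}$. For each ordered pair $i\ne j$, one student attends $w_i$ and then $v_{ij}$. Every hall has capacity $k$, and there are no required features and no penalties. This restricted instance is built in polynomial time, and it is feasible because $|H|\ge\binom k2\ge k$. We claim that

$$
\text{the optimal cost is }0\iff G\text{ has a clique of size }k. \tag{1}
$$

If $x_1,\dots,x_k$ form a clique, put $w_i$ in hall $x_i$ and $v_{ij}$ in hall $x_ix_j$. This assignment is feasible and costs $0$.

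Conversely, take a feasible assignment of cost $0$, and let $x_i$ be the hall of $w_i$. The $k-1\ge4$ successors of $w_i$ occupy distinct halls at distance $0$ from $x_i$. An edge has only three halls at distance $0$, namely itself and its endpoints, so $x_i$ is a vertex. For $i\ne j$, the vertices $x_i$ and $x_j$ are distinct, and the hall of $v_{ij}$ is at distance $0$ from both. That hall must be an edge joining them. Thus $x_1,\dots,x_k$ form a clique, and (1) holds.

Feasibility and cost can be checked in polynomial time, so the decision version is in NP. Taking $B=0$ in (1) proves (i).

For (ii), a $\rho$-approximation algorithm returns an assignment of cost $0$ exactly when the optimum is $0$. If it runs in polynomial time, then by (1) it decides CLIQUE, and so P = NP. In that case QAP can be solved exactly in polynomial time. Indeed, the question whether a given partial assignment extends to a permutation of cost at most $K$ is in NP, and hence in P. Binary search on $K$ finds the optimal value, and at most $n^2$ further questions fix $\pi(1),\dots,\pi(n)$ in turn. An exact algorithm is in particular a $\rho$-approximation algorithm. The last sentence of (ii) is the contrapositive of this implication. $\square$

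**Corollary 2.** *Unless P = NP, no polynomial-time algorithm for the lecture-hall assignment problem guarantees a finite approximation ratio, whether constant or dependent on the instance. This holds already for restricted instances with zero penalties, shared enrollments in $\{0,1\}$, and a symmetric 0/1 distance matrix with zero diagonal.*

*Proof.* The instances constructed above have these properties. An algorithm with a finite ratio returns cost $0$ whenever the optimum is $0$, so by (1) it decides CLIQUE. $\square$

*Remark.* The original proof maps each QAP instance to one lecture-hall instance. We prove the implication (ii) without such a map, and so avoid a step of that proof which does not hold as written. There, $1$ is added to every off-diagonal distance, and this shift is said to preserve approximation ratios. Take $n=2$ and $f_{12}=g_{21}=1$, with all other entries zero. The two permutations cost $0$ and $1$ before the shift, and $1$ and $2$ after it. The worse permutation is thus a 2-approximation for the shifted instance but has no finite ratio for the original one. The proof above shows that the proposition itself is nevertheless correct.

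## 3. Metric distances

Proposition 1 does not require metric distances, and the instances in its proof violate the triangle inequality. We now show that its conclusions depend neither on this nor on zero distances between distinct halls. Section 2 does not use this section.

BIN PACKING asks whether items of positive integer sizes $t_1,\dots,t_n$ fit into $m$ bins of capacity $b$. It is NP-complete even when all numbers are written in unary (Garey and Johnson, 1979, problem SR1).

**Proposition 3.** *Both parts of Proposition 1 hold for restricted instances in which $d$ is a metric. Unless P = NP, these instances admit no polynomial-time constant-factor approximation algorithm.*

*Proof.* Fix $\rho\ge1$ and a unary BIN PACKING instance. Let $N=\sum_i t_i$ and $D=\lceil\rho\rceil N+1$. We may assume $N\le mb$, since otherwise there is no packing.

Create $m$ buildings with $b$ halls each. Distinct halls are at distance $1$ within a building and at distance $D$ across buildings; with zero diagonal, this is a metric. For item $i$, create $t_i$ first-block lectures with one student each, and one second-block lecture $v_i$ attended by these $t_i$ students. All capacities are $N$, and there are no required features and no penalties. The instance has polynomial size and is feasible because $n\le N\le mb$.

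Given a packing, reserve $t_i$ halls for item $i$ in the building that corresponds to its bin. Hold its first-block lectures in these halls and $v_i$ in one of them. The cost is at most $N$.

Conversely, in a feasible assignment of cost less than $D$, no student changes building. The $t_i$ first-block lectures of item $i$ therefore lie in the building of $v_i$. All first-block lectures occupy distinct halls, so sending item $i$ to the bin of that building gives a packing.

The optimum is thus at most $N$ if a packing exists, and at least $D>\rho N$ otherwise. Taking $\rho=1$ and $B=N$ proves (i). For any fixed $\rho$, a polynomial-time $\rho$-approximation algorithm distinguishes the two cases, which gives P = NP. Part (ii) then follows as in the proof of Proposition 1. $\square$

## 4. Conclusions and future research

With two time blocks and 0/1 distances, it is already NP-complete to decide whether all walking can be avoided. This one fact yields both the exact hardness and the approximation hardness stated by Raviv (2026). Constant-factor approximation remains NP-hard for metric distances.

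The metric construction uses an unbounded number of buildings. It is natural to ask which approximation guarantees are possible on a campus with a fixed number of buildings.

## References

Ćustić, A., Sokol, V., Punnen, A.P., Bhattacharya, B., 2017. The bilinear assignment problem: complexity and polynomially solvable special cases. *Mathematical Programming* 166, 185–205. arXiv:1605.07234.

Garey, M.R., Johnson, D.S., 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman, San Francisco.

Hosseini, H., Payan, J., Sengupta, R., Vaish, R., Viswanathan, V., 2023. Graphical house allocation. arXiv:2301.01323.

Johnson, D.S., 1987. The NP-completeness column: an ongoing guide. *Journal of Algorithms* 8, 438–448.

Karp, R.M., 1972. Reducibility among combinatorial problems, in: Miller, R.E., Thatcher, J.W. (Eds.), *Complexity of Computer Computations*. Plenum Press, New York, pp. 85–103.

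Queyranne, M., 1986. Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Operations Research Letters* 4, 231–234.

Raviv, T., 2026. The lecture-hall quadratic assignment problem. Preprint, April 23, 2026.

Sahni, S., Gonzalez, T., 1976. P-complete approximation problems. *Journal of the ACM* 23, 555–565.
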